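# Sharp capacity of bidirectional associative memories with uneven or heavy-tailed weight fault

Claude

*Autonomous unpublished manuscript*

**Abstract** Leung, Sum and Ho used a normal approximation to estimate how many random pattern pairs a bidirectional associative memory (BAM) can store under independent, identically distributed weight faults. We determine when a prescribed pair is stored, with matching upper and lower bounds, for faults that are independent of the library. First, we treat an arbitrary pattern of multiplicative faults on $N$ neurons, assuming only that each neuron has positive total gain and effective degree much larger than $\log^2N$. We characterize when a sharp capacity exists and compute it. Second, for independent noise $b$ of finite variance and layers of comparable size, we prove that the earlier capacity formula holds if and only if $\mathrm{Prob}(|b|>t)=o(t^{-4}\log^2t)$. For power tails of exponent $2<\alpha<4$, the storable load falls to order $N^{2-4/\alpha}$. Third, we show that any fixed fraction $\rho<1/2$ of randomly placed input errors is removed in one round trip, with no loss of capacity. This holds under the same tail condition, and for every open fault pattern that has a sharp capacity and whose degrees exceed every power of $\log N$.

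## 1 Introduction

The BAM of Kosko [1] stores pairs of bipolar patterns in the weights between a layer of $n$ neurons and a layer of $p$ neurons. In hardware, these weights may be perturbed or disconnected. Leung, Sum and Ho [2] considered multiplicative noise of variance $\sigma_b^2$ and open faults of rate $\epsilon$. With $\nu=\min(n,p)$, they obtained the capacities

$$\frac{\nu}{2(1+\sigma_b^2)\log\nu}\qquad\text{and}\qquad\frac{(1-\epsilon)\nu}{2\log\nu},\tag{1}$$

and multiplied both by $1-2\rho$ when a fraction $\rho$ of the input is wrong. Their argument applies the central limit theorem far in the tail and addresses sufficiency only.

More is known for the Hopfield network. The fault-free capacity is due to McEliece et al. [3], with a converse by Bovier [4]. Burshtein [5] showed that on the complete graph, iterated recall from random errors does not reduce it. Static weight noise was studied by Sompolinsky [6], and deleted connections by Biswas and Venkatesh [7, 8]. Komlós and Paturi [9] and Löwe and Vermet [10] treated sufficiently regular graphs with a spectral gap. Their theorems cover worst-case input errors, which we do not consider, but do not give the sharp capacity. The importance of the minimum degree for stability is pointed out in [10].

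Physical defects need not be evenly spread, and noise need not have light tails. This paper improves the results of [2] in three ways.

- Theorem 1 gives the capacity for an arbitrary fault pattern with positive total gains and effective degrees $\gg\log^2(n+p)$. It needs no regularity, no expansion and no relation between $n$ and $p$. The degree condition is best possible.
- Theorems 2 and 3 treat independent faults of finite variance when $n$ and $p$ are comparable. They give the necessary and sufficient condition for (1), and the limiting storage probability under that condition or for regularly varying tails of exponent in $(2,4]$. In particular, the assumptions of [2] do not imply (1).
- Theorem 4 removes the factor $1-2\rho$ after one round trip. It applies to independent faults whenever (1) is valid. It also applies to bounded fault patterns under degree conditions alone, so the surviving network may be sparse, irregular or disconnected.

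The role of the fourth moment resembles the criterion of Lee and Yin [11] for the largest eigenvalue of a Wigner matrix. We borrow the separation of large matrix entries from that literature [11, 12]. The proof of Theorem 4 uses the cavity idea of removing one neuron [13].

Section 2 describes the model, and Sect. 3 contains the analysis. Examples follow in Sect. 4, and Sect. 5 concludes.

## 2 Background

### 2.1 The BAM model

The layers $F_X$ and $F_Y$ have $n$ and $p$ neurons. Put $N=n+p$. The library consists of $m$ pairs $(X_h,Y_h)\in\{\pm1\}^n\times\{\pm1\}^p$, and the nominal weights are $w_{ji}=\sum_{h=1}^m y_{jh}x_{ih}$. With implemented weights $\tilde W$, recall proceeds by

$$Y^{(t+1)}=\mathrm{sgn}(\tilde WX^{(t)}),\qquad X^{(t+1)}=\mathrm{sgn}(\tilde W^TY^{(t+1)}).$$

A neuron with zero net input keeps its state.

### 2.2 Multiplicative weight noise and open weight fault

We describe all faults by a real *gain matrix* $A=(a_{ji})$:

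$$\tilde w_{ji}=a_{ji}w_{ji}.$$

Multiplicative noise means $a_{ji}=1+b_{ji}$, and an open weight means $a_{ji}=0$. Multiplying $A$ by a positive constant does not change recall.

By *independent faults* we mean that $p/n\to r\in(0,\infty)$ and that the gains are independent copies of a fixed variable $a$ with

$$\mathrm Ea=1,\qquad v=\mathrm Ea^2<\infty.$$

After rescaling, the two models of [2] have $v=1+\sigma_b^2$ and $v=1/(1-\epsilon)$. Both formulas in (1) then read

$$C_0=\frac{\nu}{2v\log\nu}.$$

## 3 Analysis of BAM with weight fault

### 3.1 Memory capacity

**(1) Assumptions and notation.**

- The library bits are independent fair signs, independent of $A$.
- Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. The letters $K$ and $c$ denote positive constants.
- $Z$ is a standard normal variable, $Q(z)=\mathrm{Prob}(Z>z)$ and $\Phi=1-Q$.
- $P_A(m)$ is the probability, given $A$, that $(X_1,Y_1)$ is a fixed point. For independent faults, $P(m)=\mathrm EP_A(m)$.
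- A sequence $C$ is the *capacity* if, for every $\eta\in(0,1)$, this probability tends to one whenever $m\le(1-\eta)C$ and to zero whenever $m\ge(1+\eta)C$.

Each neuron $u$ corresponds to a *line* of $A$, either a row $j$ or a column $i$, of length $\ell_u\in\{n,p\}$. We write $e\in u$ for its entries and set

$$s_u=\sum_{e\in u}a_e,\qquad R_u^2=\sum_{e\in u}a_e^2,\qquad d_u=\frac{s_u^2}{R_u^2},\qquad d=\min_ud_u.$$

We call $s_u$ the *total gain* and $d_u$ the *effective degree*. Always $d_u\le N$. Under open faults alone, $d_u$ is the number of surviving weights of $u$. When all $s_u>0$, define

$$\Psi(t)=\sum_ue^{-d_u/(2t)},\qquad\text{and let }C(A)\text{ be the unique root of }\Psi(t)=1.$$

Changing the signs of neurons, we may assume that $X_1$ and $Y_1$ have all components $+1$. Put $M=m-1$. From now on $h$ runs over $2,\dots,m$, and $\mathcal X$ denotes the collection $(x_{ih})$. Then

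$$\tilde w_{ji}=a_{ji}(1+S_{ji}),\qquad S_{ji}=\sum_hx_{ih}y_{jh}.$$

The pair is fixed exactly when $s_u+T_u\ge0$ for all $u$, where $T_u=\sum_{e\in u}a_eS_e$. Within one line the products $x_{ih}y_{jh}$ are independent signs. Hoeffding's inequality therefore gives

$$\mathrm{Prob}(T_u\le-t)\le e^{-t^2/(2MR_u^2)}\quad(t>0),\qquad 1-P_A(m)\le\Psi(m).\tag{2}$$

The Berry–Esseen theorem gives, uniformly in $A$,

$$\mathrm{Prob}(s_u+T_u<0)=Q(z_u)+O(M^{-1/2}),\qquad z_u=\frac{s_u}{R_u\sqrt M}.\tag{3}$$

For independent faults let $F(t)=\mathrm{Prob}(|a|>t)$. We use two tail conditions.

- **(T)** $F(t)=o(t^{-4}\log^2t)$ as $t\to\infty$.
- **(RV)** $F$ is regularly varying with index $-\alpha$, where $2<\alpha\le4$.

**(2) Useful lemmas.**

**Lemma 1** *Let $S=\sum c_h\varepsilon_h$, with independent fair signs $\varepsilon_h$, $\sum c_h^2=1$ and $\kappa=\sum c_h^4$. If $z\to\infty$ and $z^2\kappa\to0$, then $\mathrm{Prob}(S>z)\ge e^{-(1+o(1))z^2/2}$.*

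*Proof* We use Cramér's change of measure. Fix $\delta>0$, put $t=(1+\delta)z$, and tilt the law by $e^{tS}$. The tilted mean $\sum c_h\tanh(tc_h)$ lies in $[t-t^3\kappa/3,\,t]$, and the tilted variance is at most one. So $z<S<(1+2\delta)z$ with tilted probability tending to one. Since $\log\cosh y\ge y^2/2-y^4/12$, eventually

$$\mathrm{Prob}(S>z)\ge\tfrac12\exp\{t^2/2-t^4\kappa/12-t(1+2\delta)z\}.$$

Let $\delta\to0$. ∎

Let $g_e$ be independent standard normal variables. For real $M>0$ put

$$Z_u=R_u^{-1}\sum_{e\in u}a_eg_e,\qquad\Gamma_A(M)=\mathrm{Prob}(Z_u\le z_u\text{ for all }u\mid A).$$

**Lemma 2** *Uniformly over $m\ge2$ and over matrices with all $s_u>0$ and $d\ge\log^{10}N$, we have $P_A(m)-\Gamma_A(m-1)\to0$.*

*Proof* If $M<\log^8N$, both probabilities are at least $1-Ne^{-(\log^2N)/2}$.

Otherwise we use [14, Proposition 2.1]. Consider $M$ independent centered vectors in $\mathbb R^N$ whose coordinates $V$ satisfy $\mathrm EV^2=1$, $\mathrm E|V|^3\le B$, $\mathrm EV^4\le B^2$ and $\mathrm Ee^{|V|/B}\le2$. The proposition states that their normalized sum and the normal vector of the same covariance give each rectangle probabilities differing by at most $K(B^2\log^7(NM)/M)^{1/6}$.

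Take the $h$-th vector to have coordinates $R_u^{-1}\sum_{(j,i)\in u}a_{ji}x_{ih}y_{jh}$. Each coordinate is a normalized sum of independent signs, so an absolute constant $B$ suffices. The products $x_{ih}y_{jh}$ are orthonormal, so the covariance is that of $(Z_u)$. ∎

**Lemma 3** *Consider independent faults satisfying (T) or (RV). There is $\gamma>0$ with the following properties.*

*(a) Whp, $s_u=\ell_u(1+O(n^{-\gamma}))$ for all $u$, and $d\ge n^\gamma$.*

*(b) Suppose that $\lambda=\lambda(n)$ satisfies $\lambda^2\ge cn\log n$ and*

$$npF(\delta\lambda)\le K\delta^{-5}\qquad(0<\delta\le1).\tag{4}$$

*Call an entry large if $|a_e|>\tau=\lambda n^{-1/20}$. Whp there are at most $n^{3/10}$ large entries, and no two lie in one line. Moreover, whp the sum $B_u$ of the squares of the non-large entries of $u$ satisfies, for all $u$,*

$$B_u=v\ell_u+O(\lambda^2n^{-\gamma}).$$

*(c) Under (T), the condition $\lambda^2\ge cn\log n$ implies (4).*

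*Proof* Either tail condition gives $\mathrm E|a|^{2+\theta}<\infty$ for some $\theta>0$.

(a) For small $\gamma$, a union bound shows that whp all $|a_e|\le n^{1-2\gamma}$. Truncation at this level changes $\mathrm Es_u$ by $O(n^{2\gamma})$. Bernstein's inequality gives, whp for all lines,

$$s_u=\ell_u+O(\sqrt{n\log n}+n^{1-2\gamma}\log n),\qquad R_u^2=O(n+n^{2-4\gamma}\log n).$$

(b) By (4), $F(\tau)=O(n^{-7/4})$. The expected number of large entries is thus $O(n^{1/4})$, and the expected number of pairs in a common line is $O(n^{-1/2})$. Next, $|\mathrm EB_u-v\ell_u|=O(n\tau^{-\theta})$. By Bernstein's inequality, whp every $B_u$ differs from its mean by

$$O(\tau\sqrt{n\log n}+\tau^2\log n)=O(\lambda^2n^{-1/20}).$$

Decrease $\gamma$ if necessary.

(c) We have $F(t)\le Kt^{-4}\log^2(2+t)$ for all $t>0$. Hence $F(\delta\lambda)\le F(\delta\sqrt{cn\log n})=O(\delta^{-4}n^{-2})$. ∎

**(3) Memory capacity for an arbitrary fault pattern.**

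**Theorem 1** *Let $A$ be any sequence of gain matrices with all $s_u>0$ and $d/\log^2N\to\infty$. A capacity exists if and only if $C(A)=o(d)$. In that case the capacity is $C(A)$, the root of*

$$\sum_u\exp\Big(-\frac{d_u}{2C}\Big)=1.$$

*Proof* Write $C=C(A)$. For $t\le C$,

$$\Psi(t)\le\exp\Big\{-\frac d2\Big(\frac1t-\frac1C\Big)\Big\}.\tag{5}$$

Assume first that $C=o(d)$. By (2) and (5), $P_A(m)\to1$ for $m\le(1-\eta)C$.

Now let $m\ge(1+\eta)C$, and put $q_u=e^{-d_u/(2C)}$. Then $\sum q_u=1$ and $\max q_u\to0$. Also $C\ge d/(2\log N)$, so $\omega=(C/\log N)^{1/2}\to\infty$. The neurons with $q_u<N^{-2}$ contribute at most $1/N$ to $\sum q_u$. Hence one layer, say $F_Y$, contains a set $J$ with

$$q_j\ge N^{-2}\quad(j\in J),\qquad\sum_{j\in J}q_j\ge\tfrac13.$$

Fix $\delta,\theta\in(0,1)$ such that eventually $C\le\theta^2(1-\delta)M$. Write

$$T_j=R_j\sum_h\xi_{jh}y_{jh},\qquad\xi_{jh}=R_j^{-1}\sum_ia_{ji}x_{ih}.$$

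For fixed $j$ the $\xi_{jh}$ are independent, with second moment one and fourth moment at most three. Call $j$ *good* if

$$\sum_h\xi_{jh}^2\ge(1-\delta)M,\qquad\sum_h\xi_{jh}^4\le\omega M.$$

A row is not good with probability at most $2/(\delta^2M)+3/\omega=o(1)$. By Markov's inequality, whp the sum of $q_j$ over the good rows of $J$ is at least $1/6$.

Condition on $\mathcal X$. The $T_j$ are then independent. For a good $j\in J$, apply Lemma 1 with $c_h$ proportional to $\xi_{jh}$ and $z=\theta\sqrt{d_j/C}$. Here $z\to\infty$, $z^2\le4\log N$ and $\kappa=O(\omega/M)$, so its hypotheses hold uniformly in $j$. Since $d_j/\sum_h\xi_{jh}^2\le z^2$,

$$\mathrm{Prob}(s_j+T_j<0\mid\mathcal X)\ge q_j^{\theta^2+o(1)}\ge q_j^\theta.$$

Therefore

$$P_A(m)\le o(1)+\exp\{-\tfrac16(\max_uq_u)^{\theta-1}\}\to0.$$

Finally, suppose that $d\le KC$ along a subsequence. Take $m=\lfloor d/(4K)\rfloor$ or twice this number. In both cases $m\le C/2$, so (5) gives $\Psi(m)\le e^{-d/(4m)}\le e^{-K/2}$. Thus $P_A(m)$ is bounded away from zero. By (3), applied to a neuron with $d_u=d$, it is also bounded away from one. As the two loads differ by a factor of two, no capacity exists. ∎

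The hypothesis on $d$ cannot be weakened to $d\sim\log^2N$. Take all gains equal to one and $n=\lceil\log^2p\rceil$. Then $d=n$ and $C(A)\sim\sqrt n/2$. At $m=\lfloor\sqrt n\rfloor\sim2C(A)$, Chebyshev's inequality shows that whp, for every row,

$$|T_j|\le\sum_h\Big|\sum_ix_{ih}\Big|=(\sqrt{2/\pi}+o(1))n<s_j.$$

The columns are stable whp by (2), so $P_A(m)\to1$.

**(4) Memory capacity for independent faults.** Define, with $Z$ independent of $a$,

$$G(M)=pQ\Big(\sqrt{\frac n{vM}}\Big)+nQ\Big(\sqrt{\frac p{vM}}\Big),\qquad H(M)=np\,\mathrm{Prob}\big(|a|Z\sqrt M>\nu\big).$$

The term $G$ appears in [2]. The term $H$ counts failures caused by a single weight.

**Theorem 2** *For independent faults satisfying (T) or (RV),*

$$\sup_{m\ge2}\big|P(m)-e^{-G(m-1)-H(m-1)}\big|\to0.$$

*Proof* By Lemmas 2 and 3(a), we may replace $P(m)$ by $\mathrm E\Gamma_A(M)$ and allow real $M>0$. When all $s_u>0$, the function $\Gamma_A$ is nonincreasing. The function $G+H$ increases continuously from zero to at least $N/2$. It therefore suffices to treat sequences $M$ along which $G+H$ is bounded. Passing to a subsequence, we assume that $G$ converges.

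Boundedness of $G$ gives

$$\nu/(vM)\ge(2-o(1))\log n.\tag{6}$$

Put $\lambda=\nu/\sqrt M$, so that $\lambda^2\ge cn\log n$. Under (T), condition (4) holds by Lemma 3(c). Under (RV), it follows from $npF(\lambda)Q(1)\le H$ and Potter's bound $F(\delta\lambda)\le K\delta^{-5}F(\lambda)$ [15, Theorem 1.5.6].

We work on the events of Lemma 3. For all $u$,

$$MB_u/s_u^2=vM/\ell_u+O(n^{-\gamma}).\tag{7}$$

Fix $\delta\in(0,1)$. We divide the lines into three classes.

*Lines without a large entry.* Here the left side of (7) is $z_u^{-2}$. If $\ell_u/(vM)\le8\log n$, then $z_u^2=\ell_u/(vM)+o(1)$, so $Q(z_u)\sim Q(\sqrt{\ell_u/(vM)})$. Otherwise both tails are $O(n^{-3})$. Hence the sum of $Q(z_u)$ over this class is $G+o(1)$.

We claim that all these lines satisfy $Z_u\le z_u$ with probability $e^{-G}+o(1)$. If $G\to0$, this is a union bound. Otherwise $\lambda^2=O(n\log n)$, so $\tau^2=o(n)$ and $R_u^2\sim v\ell_u$. Variables $Z_u$ in the same layer are independent. A row and a column of this class have correlation $a_{ji}^2/(R_jR_i)=o(1)$, and these correlations sum to $O(n)$.

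For standard normal variables with correlations $|r_{uu'}|\le1/2$, the normal comparison lemma [16, Theorem 4.2.1] states that

$$\Big|\mathrm{Prob}(Z_u\le z_u\ \forall u)-\prod_u\Phi(z_u)\Big|\le K\sum_{u<u'}|r_{uu'}|\exp\Big\{-\frac{z_u^2+z_{u'}^2}{2(1+|r_{uu'}|)}\Big\}.$$

By (6) and (7), the right side is at most $n^{-1+o(1)}$. This proves the claim.

*Lines with an entry $\tau<|a_e|\le\delta\lambda$.* Since $R_u^2\le2\max(a_e^2,B_u)$, (6) and (7) give

$$Q(z_u)\le e^{-\lambda^2/(6a_e^2)}+n^{-1/2+o(1)}.$$

There are at most $2n^{3/10}$ such lines, so the second terms sum to $o(1)$. For the first terms, a dyadic decomposition and (4) give

$$np\,\mathrm E\big[e^{-\lambda^2/(6a^2)};\,0<|a|\le\delta\lambda\big]\le K\sum_{k\ge0}(2^{k+1}/\delta)^5e^{-4^k/(6\delta^2)}=:\Delta(\delta).\tag{8}$$

Ignoring this class thus changes $\mathrm E\Gamma_A$ by at most $2\Delta(\delta)+o(1)$. Note that $\Delta(\delta)\to0$ as $\delta\to0$.

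*Lines with an entry $|a_e|>\delta\lambda$.* By (4), the number of such entries has bounded mean. For either line $u$ through such an entry, $B_u=o(\lambda^2)$. Hence $Z_u-\mathrm{sgn}(a_e)g_e$ has variance $o(1)$, and

$$z_u=(\ell_u/\nu)\,\lambda/|a_e|+o(1).$$

Up to an event of probability $o(1)$, the constraints of the two lines therefore reduce to the single constraint $\mathrm{sgn}(a_e)g_e\le\lambda/|a_e|$. These $g_e$ are independent of each other and of the first class of lines. Their contribution, averaged over $A$, is

$$\mathrm E\prod_{e:\,|a_e|>\delta\lambda}\Phi(\lambda/|a_e|)=\Big(1-\frac{H_\delta}{np}\Big)^{np}=e^{-H_\delta}+o(1),$$

where $H_\delta=np\,\mathrm E[Q(\lambda/|a|);\,|a|>\delta\lambda]$. By (8), $0\le H-H_\delta\le\Delta(\delta)$.

Altogether, $|\mathrm E\Gamma_A-e^{-G-H}|\le3\Delta(\delta)+o(1)$. Let $\delta\to0$. ∎

**Theorem 3** *For independent faults with any law of mean one and finite variance, the following are equivalent.*

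1. *Condition (T) holds.*
2. *The capacity is $C_0=\nu/(2v\log\nu)$.*
3. *$P(\lfloor cn/\log n\rfloor)\to1$ for some $c>0$.*

*Proof* Assume (T) and let $M=O(n/\log n)$. With $\lambda_0=\sqrt{cn\log n}$ for a small constant $c$,

$$H(M)\le\mathrm E[npF(\lambda_0/Z);\,Z>0].$$

The integrand tends to zero by (T), and it is at most $K\max(1,Z)^5$ by (4). Hence $H\to0$. Moreover, $G\to0$ for $m\le(1-\eta)C_0$, and $G\to\infty$ for $m\ge(1+\eta)C_0$. Theorem 2 now gives statement 2, which implies statement 3.

Suppose that (T) fails, so that $F(t_k)\ge c't_k^{-4}\log^2t_k$ for some $c'>0$ and $t_k\to\infty$. For each $k$ take the largest $n$ with $\lambda=\sqrt{n\log n}\le t_k$. Along these $n$, the quantity $n^2F(\lambda)$ is bounded away from zero.

Consider the event that a given row has exactly one entry with $|a_e|>\lambda$, and that its other entries sum to at most $2n$. Finite variance gives $nF(\lambda)\to0$. With the law of large numbers, the event therefore has probability $(1-o(1))nF(\lambda)$. The $p$ rows are independent, so some row has this property with probability bounded away from zero.

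At the load $m=\lfloor cn/\log n\rfloor$, such a row has

$$z_u\le(2n/\lambda+1)/\sqrt M=O(1).$$

By (3), it is unstable with probability bounded away from zero. Thus statement 3 fails for every $c>0$. ∎

### 3.2 Error correction

**(1) Notation.** Fix $\rho\in[0,1/2)$. The stimulus $X^{(0)}=\hat x$ differs from $X_1$ in a uniformly random set of $\lfloor\rho n\rfloor$ positions, independent of the library and the faults. The initial state of $F_Y$ is arbitrary. We consider two settings.

- **(A)** The matrix $A$ is deterministic. For a constant $K_0$, all $|a_e|\le K_0$ and all $s_u\ge D_u/K_0>0$, where $D_u$ counts the nonzero entries of $u$. The minimum effective degree $d$ grows faster than every power of $\log N$, and $C:=C(A)=o(d)$.
- **(B)** The faults are independent and satisfy (T), and $C:=C_0$.

The two conditions involving $K_0$ hold whenever all gains lie in $\{0\}\cup[1/K_0,K_0]$ and no line vanishes. The open weights may be located anywhere.

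Fix $\eta\in(0,1)$ and let $m\le(1-\eta)C$. In this subsection $q_j=e^{-d_j/(2M)}$, read as zero if $M=0$. In (B), large entries are those of Lemma 3 with $\lambda=\sqrt{n\log n}$. In (A), no entry is called large. For a fixed column $i$, the sum $\sum'_j$ runs over its nonzero entries that are not large.

The symbol $\chi$ stands for any deterministic quantity smaller than every power of $1/\log N$. It does not depend on $i$ or $j$, and it may change from line to line.

**(2) Useful lemmas.**

**Lemma 4** *The following hold for large $N$ in (A), and whp in (B).*

*(a) $\Psi((1-\eta/2)C)=o(1)$ and $1/d\le\chi$. In particular, $\sum_jq_j\le1$ and $m\le d$.*

*(b) Entries that are not large satisfy $|a_{ji}|\le\chi\min(R_i,R_j)$.*

*(c) For each fixed $c\in(0,1)$ and all $i$,*

$${\sum_j}'\,|a_{ji}|\big(1+|a_{ji}|\sqrt M/R_j\big)q_j^c\le\chi s_i.$$

*(d) Each column $i$ has at most one large entry, and its implemented weight is $o(s_i)$, uniformly in $i$.*

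*Proof* In (A), part (a) follows from (5). The Cauchy–Schwarz inequality gives $D_u\ge d$ and $R_u^2\ge D_u/K_0^2$. This proves (b) and shows that $\sqrt M/R_j\le K_0$. By Hölder's inequality,

$${\sum_j}'q_j^c\le D_i^{1-c}\le K_0s_id^{-c},$$

which gives (c). Part (d) is empty.

In (B), put $M'=\lfloor(1-\eta/4)C\rfloor-1$. Theorem 3 and Lemma 2 give $\Gamma_A(M')\to1$ in probability. The $Z_u$ are independent within each layer, so $\sum_uQ(\sqrt{d_u/M'})\to0$ in probability. For every $\delta>0$ we have $e^{-(1+\delta)z^2/2}\le K_\delta Q(z)$ on $z\ge0$. Together with Lemma 3(a), this proves (a).

Part (b) follows from $R_u\ge s_u/\sqrt{\ell_u}\ge c\sqrt n$ and $\tau=n^{9/20}\sqrt{\log n}$.

For (c), note that $\sqrt M/R_j=O(1)$. At most $n^{1/20}$ rows have $q_j>n^{-1/20}$, and they contribute $O(n^{1/20}\tau^2)=O(n^{19/20}\log n)$. The remaining rows contribute $O(n^{1-c/20})$, because $B_i=O(n)$.

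For (d), fix $t>0$. A nonzero $w_{ji}$ satisfies $1\le|w_{ji}|\le m=o(n)$, and $\mathrm Ew_{ji}^4\le3m^2$. Hence (T) gives

$$np\,\mathrm{Prob}(|\tilde w_{ji}|>tn)=o\big(m^2n^{-2}\log^2n\big)=o(1).$$

Lemma 3 completes the proof. ∎

Let $I_j$ be the indicator that the $j$-th bit of $Y^{(1)}$ is wrong. These errors depend on the very weights through which they are fed back. The next lemma controls this dependence.

**Lemma 5** *Whp, $|\sum'_j\tilde w_{ji}I_j|\le\chi s_i$ for every column $i$.*

*Proof* Fix $A$ satisfying Lemma 4(a)–(c).

*Step 1: the stimulus.* The law of $\hat x$ is that of independent flips of rate $\lfloor\rho n\rfloor/n$, conditioned on an event of probability at least $1/(n+1)$. By Hoeffding's inequality,

$$\mu_j:=\sum_ia_{ji}\hat x_i\ge(1-2\rho)s_j/2\qquad\text{for all }j,$$

except with probability at most $p(n+1)e^{-(1-2\rho)^2d/8}=o(1)$. Fix such a stimulus. The first net input to neuron $j$ is

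$$U_j=\mu_j+R_j\sum_h\xi_{jh}y_{jh},\qquad\xi_{jh}=R_j^{-1}\sum_ia_{ji}\hat x_ix_{ih}.$$

If $M\le\log^4N$, Hoeffding's inequality as in (2) shows that whp all $U_j>0$, and we are done. So assume $M>\log^4N$.

*Step 2: two tail bounds.* Put $L=10\sqrt{\log N}$, and split the indices $h$ into two halves whose sizes differ by at most one. Call $\mathcal X$ *typical* if all $|\xi_{jh}|\le L$ and, for every $j$, the sum of $\xi_{jh}^2$ over each half lies in $[M/4,M]$. The $\xi_{jh}$ are sub-Gaussian and independent over $h$. By the Hoeffding and Bernstein inequalities, $\mathcal X$ is typical whp.

Fix $i$ and put $t_j=2L\sqrt M|a_{ji}|$. Since $\sqrt MR_u\le s_u$, the entries that are not large satisfy

$$t_j\le\chi\min(s_i,s_j),\qquad\mathrm{Prob}(|\tilde w_{ji}|>t_j\mid\mathcal X)\le2N^{-50}.\tag{9}$$

Let $c=(1-2\rho)^2/64$. For these entries and typical $\mathcal X$ we claim

$$\mathrm{Prob}(U_j\le t_j\mid\mathcal X)\le2q_j^c,\tag{10}$$

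$$\mathrm{Prob}(|U_j|\le t_j\mid\mathcal X)\le KL\big(|a_{ji}|/R_j+M^{-1/2}\big)q_j^c.\tag{11}$$

Indeed, $U_j\le t_j$ forces one of the two half sums $\sum\xi_{jh}y_{jh}$ to be at most $-(1-2\rho)\sqrt{d_j}/8$. For each half this has probability at most $q_j^c$, which proves (10).

If $|U_j|\le t_j$, then, given that half sum, the other must also lie in a prescribed interval of length $2t_j/R_j$. The halves are independent. By the Berry–Esseen theorem, this further event has probability at most $K(t_j/R_j+L)/\sqrt M$. This proves (11).

*Step 3: removing neuron $i$.* Define

$$J_j=\mathbf 1\{U_j-\hat x_i\tilde w_{ji}\le0\}.$$

This variable does not involve $(x_{ih})_h$. It equals $I_j$ whenever $|U_j|>|\tilde w_{ji}|$. On the event that all $|\tilde w_{ji}|\le t_j$, we thus have

$$\Big|{\sum_j}'\tilde w_{ji}I_j\Big|\le\Big|{\sum_j}'\tilde w_{ji}J_j\mathbf 1\{|\tilde w_{ji}|\le t_j\}\Big|+{\sum_j}'t_j\mathbf 1\{|U_j|\le t_j\}.\tag{12}$$

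Given a typical $\mathcal X$, each sum on the right has independent terms. Its $j$-th term is at most $t_j\mathbf 1\{U_j\le t_j\}$ in absolute value. By (10), Hölder's inequality and Lemma 4(a, b), its variance is at most

$$2{\sum_j}'t_j^2q_j^c\le8L^2M\Big({\sum_j}'|a_{ji}|^{2/(1-c)}\Big)^{1-c}\le\chi MR_i^2\le\chi s_i^2.$$

By (9) and Bernstein's inequality, both sums lie within $\chi s_i$ of their conditional means, except with probability $N^{-2}$.

*Step 4: the conditional means.* The mean of the second sum in (12) is at most $\chi s_i$, by (11) and Lemma 4(c).

In the first sum, removing the truncation changes the mean by at most $2N^{-50}m\sum_j|a_{ji}|\le\chi s_i$. Here we used $m\le N$ and $\sum_j|a_{ji}|\le\sqrt NR_i\le\sqrt Ns_i$. Put

$$\pi_j=\mathrm E[J_j\mid\mathcal X],\qquad f_{jh}=\mathrm E[y_{jh}J_j\mid\mathcal X].$$

The untruncated mean is

$${\sum_j}'a_{ji}\pi_j+\sum_hx_{ih}{\sum_j}'a_{ji}f_{jh}.\tag{13}$$

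Neither $\pi_j$ nor $f_{jh}$ depends on $(x_{ih})_h$, and Bessel's inequality gives $\sum_hf_{jh}^2\le\pi_j$. So the coefficients of the signs $x_{ih}$ in (13) form a vector of Euclidean norm at most $\sum'_j|a_{ji}|\sqrt{\pi_j}$.

Apply Hoeffding's inequality to these signs, without conditioning on typicality. Except with probability $2N^{-50}$, the absolute value of (13) is at most

$$(1+L){\sum_j}'|a_{ji}|\sqrt{\pi_j}.$$

For typical $\mathcal X$, (9) and (10) give $\pi_j\le2q_j^c+2N^{-50}$. By Lemma 4(c) with exponent $c/2$, the last display is then at most $\chi s_i$.

Typicality does not depend on $i$, and the other exceptional events in Steps 2–4 have probability $O(N^{-2})$ for each $i$. A union bound finishes the proof. ∎

**(3) Recall capacity.**

**Theorem 4** *Assume (A) or (B), and fix $\rho\in[0,1/2)$ and $\eta\in(0,1)$. Let the stimulus have $\lfloor\rho n\rfloor$ randomly placed errors. If $m\le(1-\eta)C$, then whp*

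$$X^{(t)}=X_1\quad(t\ge1),\qquad Y^{(t)}=Y_1\quad(t\ge2).$$

*If $m\ge(1+\eta)C$, the probability of converging to $(X_1,Y_1)$ tends to zero.*

*Proof* Let $m\le(1-\eta)C$. Choose $\delta>0$ with $(1-\eta)/(1-\delta)^2\le1-\eta/2$. By (2) and Lemma 4(a), whp $s_u+T_u\ge\delta s_u$ for all $u$. The net input returned to neuron $i$ is

$$s_i+T_i-2\sum_j\tilde w_{ji}I_j.$$

By Lemmas 4(d) and 5, whp this is at least $(\delta-o(1))s_i>0$ for all $i$. Hence $X^{(1)}=X_1$. All later net inputs equal $s_u+T_u$ and are positive.

Convergence to the pair requires it to be a fixed point. The last statement therefore follows from Theorems 1 and 3. ∎

The return pass is needed. Take $n=p$ and no faults. The first pass then involves the rows of the gain matrix $a_{ji}=\hat x_i$, whose effective degrees are asymptotic to $(1-2\rho)^2n$. The converse in Theorem 1 uses only one layer. It shows that $Y^{(1)}\ne Y_1$ whp once $m\ge(1+\eta)(1-2\rho)^2n/(2\log n)$. So the one-pass criterion of [2] carries the factor $(1-2\rho)^2$, as in [3], rather than $1-2\rho$.

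### 3.3 Summary

With positive total gains and $d\gg\log^2N$, the effective degrees decide whether a sharp capacity exists, and they determine its value. For independent faults of finite variance there is a dichotomy. Either (T) holds and the capacity is $C_0$, or no load $\lfloor cn/\log n\rfloor$ is stored whp. In settings (A) and (B), random input errors of any fixed rate below $1/2$ leave the capacity unchanged.

## 4 Examples

The following are consequences of the theorems, all with $n=p$.

### 4.1 Clustered open weight fault

Suppose that a fraction $\epsilon$ of all weights is open and no line vanishes. The mean degree is $(1-\epsilon)n$, so Jensen's inequality gives

$$C(A)\le\frac{(1-\epsilon)n}{2\log 2n}.$$

Among the patterns covered by Theorem 1, the second formula in (1) is thus the best case.

Now fix $\beta,\epsilon\in(0,1)$, and let only $\lfloor n^\beta\rfloor$ neurons of $F_Y$ lose a fraction $\epsilon$ of their weights. By Theorems 1 and 4, the capacity for both storage and recall is

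$$\min\Big\{1,\frac{1-\epsilon}\beta\Big\}\frac n{2\log n}.$$

For $\beta=1/2$ and $\epsilon=3/4$, half of the capacity is lost although the overall fault rate tends to zero.

### 4.2 Light-tailed noise

Condition (T) holds whenever $\mathrm Ea^4<\infty$, and hence for normal noise, bounded noise and independent open faults. Under (T), Theorem 2 resolves the transition. If $n/(vm)=2\log n-\log\log n+y+o(1)$, then

$$P(m)\to\exp\big(-e^{-y/2}/\sqrt\pi\big).$$

### 4.3 Heavy-tailed noise

Let $F(t)\sim ct^{-\alpha}$ with $2<\alpha<4$. For $m\sim yn^{2-4/\alpha}$ with $y>0$, we have $G\to0$, and dominated convergence in $H$ gives

$$P(m)\to\exp\big(-c\,y^{\alpha/2}\,\mathrm E[\max(Z,0)^\alpha]\big).$$

Student's $t$ noise with three degrees of freedom has a symmetric density, mean zero and finite variance, as assumed in [2]. Yet the pair is stored whp only when $m=o(n^{2/3})$.

At the boundary $F(t)\sim ct^{-4}\log^2t$, both terms matter. For $m\sim yn/\log n$,

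$$P(m)\to\begin{cases}e^{-3cy^2/8},&0<y<1/(2v),\\0,&y>1/(2v).\end{cases}$$

## 5 Conclusion

The variance of the noise and the overall fault rate do not by themselves determine the capacity of a faulty BAM. Under the conditions of Theorem 1, the capacity, when it exists, is the root of one equation in the effective degrees. For independent faults of finite variance, the formula of [2] is sharp exactly under condition (T). In that case, and for the bounded fault patterns of setting (A), one round trip corrects any fixed fraction of random input errors below one half, up to full capacity.

Our results are asymptotic and concern one prescribed pair. We have not treated simultaneous storage of the whole library, or faults and input errors chosen with knowledge of it.
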